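\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{myDef}{Definition}
\newtheorem{myass}{Assumption}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycol}{Corollary}
\newtheorem{mypro}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\es}{\tilde{\mathbf{s}}}
\newcommand{\rms}{\mathrm{rms}}

\title{\bf A Short Proof of a Corrected Estimation Error Bound\\ for Distributed Monitoring of Robot Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the error bound of Yan and Julius for the generalized moments consensus algorithm (GMCA) with Kalman filter (KF). As printed, the bound is false: it discounts past errors by the second eigenvalue $\lambda$ of the mean gossip matrix, and three motionless agents violate it after two time slots. We prove it with $\sqrt{\lambda}$ in place of $\lambda$ and with no other constant enlarged. The setting is the original one, with bounded inputs, independent Gaussian noise, independently drawn communicating pairs and a Lipschitz condition on the moment. The proof consists of one Pythagorean identity and one scalar recursion, and it covers static and moving swarms together. We also show that no power of $\lambda$ above $1/2$ is valid for all swarms, so the correction of the exponent is the least possible.
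\end{abstract}

\section{INTRODUCTION}

Requirements on a robot swarm often concern collective features, such as its centroid, that no single robot can observe. To monitor such a requirement without a central unit, each agent needs an estimate of the feature and a guarantee on the error of that estimate.

Yan and Julius \cite{YJ} proposed the \textit{generalized moments consensus algorithm (GMCA) with Kalman filter (KF)} for this purpose. Their main result \cite[Corollary 3]{YJ} is the \textit{dynamic estimation error bound with KF (DBKF)}, which depends on the motion only through a speed limit. They derive it by solving the covariance recursion of the KF, estimating the eigenvalues of the solution, expanding the consensus error into products of random matrices, and bounding the terms first for static and then for moving agents.

The DBKF cannot be proved as printed. If $V(k)$ is the random averaging matrix and $V$ is its mean, then $E(V(k)^TV(k))=V$, whereas \cite[Eq.~(19)]{YJ} uses $V^TV$. This turns the contraction factor $\sqrt{\lambda_2(V)}$ into $\lambda_2(V)$, and Section~\ref{case} gives a counterexample to the resulting statement.

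In this paper, we give a short proof of the DBKF with the factor $\sqrt{\lambda_2(V)}$, under the noise, communication and Lipschitz conditions used in \cite{YJ} (Theorem~\ref{main}). The whole proof is in Sections~\ref{kfsec} and~\ref{mainsec}. It needs no formula or eigenvalue estimate for the covariance, no matrix products and no separate static case. The inputs may depend on the true states, the measurements and past exchanges. A separate argument, which the proof does not use, shows that the square root is optimal over the class of all swarms (Proposition~\ref{opt}).

\textbf{Related Work.} The algorithm and the form of the bound are from \cite{YJ}. Baharisangari and Xu \cite{BX} quote the bound and refer to \cite{YJ} for its derivation. We have not been able to consult the later article \cite{YJ2}, so our comments concern \cite{YJ} only. Our tools are classical, and we prove what we use. The orthogonality of the filter error and the innovation is due to Kalman \cite{Kal}. The mean-square contraction of a gossip step is due to Boyd et al.\ \cite{RGA}. Treating the disagreement as a contracting system driven by input increments is standard in dynamic consensus \cite{Kia} and gradient tracking \cite{PN}. Our contribution is a short combination of these tools that keeps the other constants of \cite{YJ}, together with the counterexample and the optimality statement. The latter uses the exact mean-square decay on complete graphs, found for example in \cite{CDSZ}. It is in the spirit of Fagnani and Zampieri \cite{FZ}, who use concentration to justify mean-square analysis of large networks. Its use of third moments was suggested by the inelastic Maxwell model \cite{BMP}, where the third moment is the borderline one.

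\section{SWARM MODEL AND SWARMSTL}

\subsection{Dynamics and Generalized Moments}

There are $N\ge2$ agents with positions $s^j=[s^j_x,s^j_y]^T$ in a bounded set $S\subset\mathbb{R}^2$. The stacked position $\mathbf{s}\in\mathbb{R}^{2N}$ obeys
\begin{equation}
\mathbf{s}(k+1)=\mathbf{s}(k)+\mathbf{u}(k),\qquad \|\mathbf{u}(k)\|_\infty\le u_{\max}.
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, so $\|\mathbf{u}(k)\|\le\sqrt{2N}u_{\max}$. For a random vector $X$, let $\|X\|_{\rms}=(E\|X\|^2)^{1/2}$. The all-ones vector is $\one$, and $\Pi=I-\one\one^T/N$.

\begin{myDef}
The generalized moment (GM) of a polynomial $P$ on $\mathbb{R}^2$ is $T^P(\mathbf{s})=\frac1N\sum_jP(s^j)$. Its value at slot $k$ is $\bar\eta(k)=T^P(\mathbf{s}(k))$.
\end{myDef}

\subsection{Swarm Signal Temporal Logic (SwarmSTL)}

SwarmSTL formulas \cite{YJ} combine atoms $\mathbf{a}^T\boldsymbol{\eta}\le c$, where $\boldsymbol{\eta}$ is a vector of GMs, by Boolean and time-bounded temporal operators. The robustness degree of a formula is obtained from finitely many margins $c-\mathbf{a}^T\boldsymbol{\eta}(t)$ by minima, maxima and sign changes. A formula with positive robustness degree is satisfied. These facts are needed only in Section~\ref{mon}.

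\section{PROBLEM STATEMENT AND APPROACH}

The GMCA with KF has two layers. The first one filters the measurements $\mathbf{y}(k)=\mathbf{s}(k)+\mathbf{v}(k)$:
\begin{equation}
\begin{split}
K(k)&=\Sigma(k-1)(\Sigma(k-1)+K_v)^{-1},\\
\Sigma(k)&=(I-K(k))\Sigma(k-1),\\
\hs(k)&=\hs(k-1)+\mathbf{u}(k-1)\\
&\quad+K(k)\big(\mathbf{y}(k)-\hs(k-1)-\mathbf{u}(k-1)\big).
\end{split}\label{kf}
\end{equation}
Let $\es(k)=\hs(k)-\mathbf{s}(k)$ be the filter error.

\begin{myass}\label{a1}
The noises $\mathbf{v}(1),\mathbf{v}(2),\dots$ are centered Gaussian vectors with covariance $K_v\succ0$, independent of each other and of $\es(0)$. Also, $\Sigma(0)=E(\es(0)\es(0)^T)$, $tr(\Sigma(0))\le Ns_{\max}$ and $tr(K_v)\le Nv_{\max}$.
\end{myass}

In the second layer, agent $j$ computes $\hat\theta^j(k)=P(\hat s^j(k))$ and maintains an estimate $\zeta^j(k)$ of the GM. In vector form, $\zeta(0)=\hat\theta(0)$ and
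\begin{equation}
\zeta(k)=V(k-1)\zeta(k-1)+\Delta\hat\theta(k),\label{up}
\end{equation}
where $\Delta f(k)=f(k)-f(k-1)$. Given a row-stochastic matrix $W$ supported on the communication graph, $V(k)$ equals $V_{ij}=I-\frac12(e^i-e^j)(e^i-e^j)^T$ with probability $W_{ij}/N$. Here $e^i$ is the $i$-th coordinate vector, so $V_{ij}$ is the orthogonal projection that averages entries $i$ and $j$. Let $\lambda\in[0,1]$ be the second largest eigenvalue of $V=E(V(k))$.

\begin{myass}\label{a2}
The matrix $V(k)$ is independent of the history up to slot $k$, which includes $\zeta(k)$. Also, $E\|\Pi\zeta(0)\|_\infty\le\zeta_{\max}$.
\end{myass}

\begin{myass}\label{a3}
The constants $\mathcal{L}_1,\mathcal{L}_2\ge0$ satisfy, at every slot,
\begin{align}
E\|\Delta\hat\theta(k)\|&\le\mathcal{L}_1\|\Delta\hs(k)\|_{\rms},\label{l1}\\
E|T^P(\hs(k))-\bar\eta(k)|&\le\mathcal{L}_2\|\es(k)\|_{\rms}.\label{l2}
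\end{align}
\end{myass}

The independence conditions are the usual ones for the KF and for gossip, and they are implicit in \cite{YJ}. Assumption~\ref{a3} follows by Jensen's inequality from the Lipschitz inequalities \cite[Eqs.~(14), (21)]{YJ}, with the same constants. Section~\ref{lip} verifies it for every polynomial $P$ when the initial filter error is bounded or Gaussian.

The estimation error is $\varepsilon(k)=E\|\zeta(k)-\bar\eta(k)\one\|_\infty$. Put
\[
\delta(k)=\frac{N^2s_{\max}v_{\max}}{v_{\max}+ks_{\max}},
\]
and, for $\alpha,\beta>0$ (with $0^0=1$),
\begin{equation}
\begin{split}
&B_{\alpha,\beta}(k)=\lambda^{\alpha k}\sqrt N\zeta_{\max}+\mathcal{L}_2\sqrt{\delta(k)}\\
&\quad+\mathcal{L}_1\sum_{t=1}^k\lambda^{\beta(k-t)}\sqrt{\delta(t)+\delta(t-1)+2Nu_{\max}^2}.
\end{split}
\end{equation}
The printed DBKF is the statement $\varepsilon(k)\le B_{1,1}(k)$.

\textbf{Problem 1:} Prove $\varepsilon(k)\le B_{1/2,1/2}(k)$ under Assumptions~\ref{a1}--\ref{a3}.

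\textbf{Problem 2:} Show that neither exponent can be raised.

For \textbf{Problem 1}, we use that both layers act by orthogonal projections: the filter in the space of square-integrable random vectors, and the exchange in $\mathbb{R}^N$. For \textbf{Problem 2}, we study motionless agents on complete graphs in Section~\ref{case}.

\section{ERROR BOUND FOR GENERALIZED MOMENTS CONSENSUS WITH KALMAN FILTER}

\subsection{State Estimator}\label{kfsec}

We bound the filter error by comparing the Kalman gain with a scalar gain.

\begin{mylem}\label{filter}
Under Assumption~\ref{a1}, $E\|\es(k)\|^2\le\delta(k)/N$ for $k\ge0$, and $E\|\Delta\es(k)\|^2\le\delta(k-1)/N$ for $k\ge1$.
\end{mylem}

\begin{proof}
Let $w=\mathbf{v}(k)-\es(k-1)$. The input cancels in (\ref{kf}), which leaves
\begin{equation}
\es(k)=\es(k-1)+K(k)w.\label{err}
\end{equation}
In particular, $\mathbf{v}(k)$ is independent of $\es(k-1)$. We use induction on $k$ and include the claim $E(\es(k)\es(k)^T)=\Sigma(k)$. The case $k=0$ is Assumption~\ref{a1}. For $k\ge1$,
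\[
E(\es(k)w^T)=-\Sigma(k-1)+K(k)(\Sigma(k-1)+K_v)=0.
\]
Hence $E(\es(k)\es(k)^T)=E(\es(k)\es(k-1)^T)=\Sigma(k)$. For any scalar $a$, the same orthogonality gives
\begin{align*}
&E\|\es(k)\|^2+E\|(aI-K(k))w\|^2\\
&\qquad=E\|(1-a)\es(k-1)+a\mathbf{v}(k)\|^2\\
&\qquad\le(1-a)^2\delta(k-1)/N+a^2Nv_{\max}.
\end{align*}
For $a=s_{\max}/(v_{\max}+ks_{\max})$ the last line equals $\delta(k)/N$, which proves the first bound. Taking $a=0$ proves the second.
\end{proof}

\subsection{Static and Dynamic GMCA with Kalman Filter}\label{mainsec}

\begin{mythm}\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, the \textbf{corrected DBKF}
\begin{equation}
\begin{split}
\varepsilon(k)\le\rho(k):={}&\lambda^{k/2}\sqrt N\zeta_{\max}+\mathcal{L}_2\sqrt{\delta(k)/N}\\
&+\mathcal{L}_1\sum_{t=1}^k\lambda^{\frac{k-t}{2}}\sqrt{\delta(t-1)+2Nu_{\max}^2}
\end{split}
\end{equation}
holds for all $k\ge0$. In particular, $\varepsilon(k)\le B_{1/2,1/2}(k)$.
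\end{mythm}

\begin{proof}
Averaging preserves sums, so by (\ref{up}) the entries of $\zeta(k)$ have mean $T^P(\hs(k))$. Let $x(k)=\Pi\zeta(k)$ be their deviation from this mean. The rows of $\Pi$ have norm $\kappa=\sqrt{1-1/N}$ and $x(k)=\Pi x(k)$, so $\|x(k)\|_\infty\le\kappa\|x(k)\|$. With $g(k)=\kappa E\|x(k)\|$, (\ref{l2}) and Lemma~\ref{filter} give
\begin{equation}
\varepsilon(k)\le g(k)+\mathcal{L}_2\sqrt{\delta(k)/N}.\label{split}
\end{equation}

Since $V(k)$ is an orthogonal projection, every fixed $z\perp\one$ satisfies
\begin{equation}
(E\|V(k)z\|)^2\le E\|V(k)z\|^2=z^TVz\le\lambda\|z\|^2.\label{contr}
\end{equation}
Next, $\Delta\hs(k)=\mathbf{u}(k-1)+\Delta\es(k)$. By the triangle inequality, Lemma~\ref{filter} and the Cauchy--Schwarz inequality,
\begin{equation}
\begin{split}
\kappa\|\Delta\hs(k)\|_{\rms}&\le\kappa\big(\sqrt{2N}u_{\max}+\sqrt{\delta(k-1)/N}\big)\\
&\le\sqrt{\delta(k-1)+2Nu_{\max}^2},
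\end{split}\label{incr}
\end{equation}
because $\kappa^2(1+1/N)\le1$.

As $\Pi$ commutes with each $V_{ij}$, we have $x(k)=V(k-1)x(k-1)+\Pi\Delta\hat\theta(k)$. Apply (\ref{contr}) to the first term, conditionally on $x(k-1)$, and apply (\ref{l1}) and (\ref{incr}) to the second. This yields
\[
g(k)\le\sqrt\lambda\,g(k-1)+\mathcal{L}_1\sqrt{\delta(k-1)+2Nu_{\max}^2}.
\]
Iterate from $g(0)\le\sqrt N\zeta_{\max}$ and substitute into (\ref{split}).
\end{proof}

\subsection{Convergence Rate}

\begin{mycol}
Suppose Assumptions~\ref{a1}--\ref{a3} hold.

(i) If $\lambda<1$, then $\rho(k)\to\mathcal{L}_1\sqrt{2N}u_{\max}/(1-\sqrt\lambda)$, which is at most twice the limit of $B_{1,1}(k)$. In particular, $\varepsilon(k)\to0$ for a static swarm with $\lambda<1$.

(ii) If two independent exchanges are performed in each slot, then the printed bound $\varepsilon(k)\le B_{1,1}(k)$ holds.
\end{mycol}

\begin{proof}
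For (i), use $\delta(k)\to0$, dominated convergence and $1-\lambda=(1-\sqrt\lambda)(1+\sqrt\lambda)$. For (ii), apply (\ref{contr}) twice per slot in the proof of Theorem~\ref{main}.
\end{proof}

Since $\rho(k)$ is nondecreasing in $\lambda$, the semidefinite program that minimizes $\lambda$ in \cite{RGA,YJ} also optimizes the corrected bound.

\subsection{The Lipschitz Constants}\label{lip}

For a centroid coordinate, Assumption~\ref{a3} holds with $\mathcal{L}_1=\mathcal{L}_2=1$, and other affine $P$ only rescale these constants. If $P$ has degree $d\ge2$, a Lipschitz constant on $S$ is not enough, because Gaussian noise can move the estimates out of $S$. Constants that depend on neither $k$ nor the inputs still exist whenever $E\|\es(0)\|^{2d-2}<\infty$.

Indeed, $|P(p)-P(q)|\le C_P(1+\|p\|+\|q\|)^{d-1}\|p-q\|$ for some constant $C_P$. By Cauchy--Schwarz and the boundedness of $S$, it suffices to bound $E\|\es(k)\|^{2d-2}$ uniformly. By (\ref{err}), $\es(k)=M_k\es(0)+G_k$, where $M_k$ is a deterministic matrix, $G_k$ is a centered Gaussian vector independent of $\es(0)$, and neither involves the inputs. Lemma~\ref{filter} gives
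\[
tr(M_k\Sigma(0)M_k^T)+E\|G_k\|^2\le Ns_{\max}.
\]
So the $M_k$ are uniformly bounded on the range of $\Sigma(0)$, which contains $\es(0)$ almost surely, and each moment of $G_k$ is bounded in $k$. This gives the required bound.

\section{DISTRIBUTED MONITORING RULE}\label{mon}

Theorem~\ref{main} limits the probability that an agent wrongly accepts a formula. Fix a formula $\phi$, a slot $k$ and an agent $j$. Let $\hat r$ be the robustness degree computed from the agent's estimates $\boldsymbol{\zeta}^j$ of $\boldsymbol{\eta}$. Let $\mathcal{A}$ be the finite set of pairs $(\mathbf{a},t)$ whose margins enter this computation, and let $\rho_i$ be the bound for the $i$-th GM.

\begin{mycol}
If Assumptions~\ref{a1}--\ref{a3} hold for each GM, then for every fixed $m>0$,
\[
Pr(\hat r\ge m,\ \phi\text{ fails at }k)\le\frac1m\sum_{(\mathbf{a},t)\in\mathcal{A}}\sum_i|a_i|\rho_i(t).
\]
\end{mycol}

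\begin{proof}
Minima, maxima and sign changes are $1$-Lipschitz in the maximum norm. The event therefore forces $|\mathbf{a}^T(\boldsymbol{\zeta}^j(t)-\boldsymbol{\eta}(t))|\ge m$ for some $(\mathbf{a},t)\in\mathcal{A}$. Apply the union bound, Markov's inequality and Theorem~\ref{main}.
\end{proof}

The threshold is fixed in advance, as in \cite{BX}. The atomic rule of \cite[Lemma 4]{YJ} uses the observed, random margin as the threshold, and we make no claim about that rule.

\section{CASE STUDY}\label{case}

We now solve \textbf{Problem 2}. Let $P(s)=s_x$ and $u_{\max}=0$, and let the communicating pair be uniform among all pairs of distinct agents, independently of everything else. Then $V=I-\Pi/(N-1)$ and $\lambda=1-1/(N-1)$.

We call the swarm \textit{exactly initialized} if $\hs(0)=\mathbf{s}(0)$ is deterministic and $s_{\max}=0$. In that case $K(k)=0$ and $\delta(k)=0$ at all slots, so
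\begin{equation}
\begin{split}
\varepsilon(k)&=E\|V(k-1)\cdots V(0)\Pi\zeta(0)\|_\infty,\\
B_{\alpha,\beta}(k)&=\lambda^{\alpha k}\sqrt N\zeta_{\max}.
\end{split}\label{exact}
\end{equation}

\subsection{Three Agents Violate the Printed Bound}

Take an exactly initialized swarm with $N=3$ and $\zeta(0)=[2,-1,-1]^T$, so that $\lambda=1/2$ and $\zeta_{\max}=2$. With probability $1/3$, the two equal entries are averaged and nothing changes. Otherwise, the vector becomes $-1/2$ times a permutation of itself. The same alternative recurs in every slot, so
\[
\varepsilon(k)=2(2/3)^k,\qquad B_{1,1}(k)=2\sqrt3\,(1/2)^k.
\]
Thus $\varepsilon(2)=8/9>\sqrt3/2=B_{1,1}(2)$, and the ratio $\varepsilon(k)/B_{1,1}(k)$ tends to infinity. By continuity, the violation persists if the upper bounds $s_{\max}$ and $u_{\max}$ are given small positive values.

\subsection{Optimality of the Square Root}

\begin{mylem}\label{lower}
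For every $\alpha>1/2$ there are $N\ge3$ and $r>\lambda^\alpha$ such that, for each nonzero $z\perp\one$, some $c>0$ satisfies $E\|V(k-1)\cdots V(0)z\|_\infty\ge cr^k$ for all $k$.
\end{mylem}

\begin{proof}
For nonzero $x\perp\one$, let $A=\|x\|^3$, $C=\sum_p|x_p|^3$ and $h=3/(2N)$. Primes denote values after a random pair $i,j$ is averaged. The number $q=(x_i-x_j)^2/(2\|x\|^2)$ lies in $[0,1]$ and has mean $1/(N-1)\ge1/N$. We have
\[
A'/A=(1-q)^{3/2}\le(1-q)(1-\tfrac q2)\le1-\tfrac32q+\tfrac12q^{3/2}
\]
and $Aq^{3/2}\le\sqrt2(|x_i|^3+|x_j|^3)$. Hence
\[
EA'\le(1-h)A+hC.
\]
Expanding $(|x_i|+|x_j|)^3$ gives
\[
C'-C\le\tfrac34\big(x_i^2|x_j|+|x_i|x_j^2-|x_i|^3-|x_j|^3\big).
\]
The right side is nonpositive and vanishes for $i=j$, so its mean over distinct pairs is at most its mean over all $N^2$ pairs. With $\sum_p|x_p|\le\sqrt N\|x\|$, this gives
\[
EC'\le(1-h)C+hN^{-1/2}A.
\]
Therefore $F=A+N^{1/4}C$ satisfies $EF'\le\gamma F$, where $\gamma=1-h+hN^{-1/4}$. This also holds for $x=0$.

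Let $Y_k=\|V(k-1)\cdots V(0)z\|$. We have shown that $EY_k^3\le\gamma^kF(z)$. Also $EY_k^2=\lambda^k\|z\|^2$, since $V=\lambda I$ on $\one^\perp$. By Cauchy--Schwarz,
\[
EY_k\ge\frac{(EY_k^2)^2}{EY_k^3}\ge\frac{\|z\|^4}{F(z)}\,r^k,\qquad r=\frac{\lambda^2}{\gamma}.
\]
As $N\to\infty$, $r=1-\frac1{2N}+o(\frac1N)$ and $\lambda^\alpha=1-\frac\alpha N+o(\frac1N)$, so $r>\lambda^\alpha$ for large $N$. Finally, $\|\cdot\|_\infty\ge\|\cdot\|/\sqrt N$.
\end{proof}

\begin{mypro}\label{opt}
Let $\max\{\alpha,\beta\}>1/2$. There is an $N$ such that, for any $\mathcal{L}_1,\mathcal{L}_2\ge1$, some static swarm of $N$ agents satisfies Assumptions~\ref{a1}--\ref{a3} and has $\varepsilon(k)>B_{\alpha,\beta}(k)$ for some $k$.
\end{mypro}

\begin{proof}
If $\alpha>1/2$, combine (\ref{exact}) with Lemma~\ref{lower}. If $\beta>1/2$, take $N$ and $r>\lambda^\beta$ from Lemma~\ref{lower}. Let $\mathbf{s}$ be uniform on $\{-1,1\}^{2N}$, with vector of $x$-coordinates $\mathbf{s}_x$. Set $\hs(0)=0$ and $K_v=\tau I$, so we may take $\zeta_{\max}=0$, $s_{\max}=2$ and $v_{\max}=2\tau$. Fix $k\ge1$ and let $\tau\to0$. For each $t\ge1$ we have $\delta(t)\to0$, so $\hs(t)\to\mathbf{s}$ in mean square by Lemma~\ref{filter}. Hence
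\begin{align*}
B_{\alpha,\beta}(k)&\to\sqrt2N\mathcal{L}_1\lambda^{\beta(k-1)},\\
\varepsilon(k)&\to E\|V(k-1)\cdots V(1)\Pi\mathbf{s}_x\|_\infty\ge c'r^{k-1}.
\end{align*}
The last inequality, with $c'>0$ independent of $k$, is Lemma~\ref{lower} applied to one nonzero value of $\Pi\mathbf{s}_x$. Choose $k$ large and then $\tau$ small.
\end{proof}

\section{CONCLUSION}

Under Assumptions~\ref{a1}--\ref{a3}, the inequality $\varepsilon(k)\le B_{\alpha,\beta}(k)$ holds for all swarms and all slots if and only if $\alpha,\beta\le1/2$. The printed DBKF, with $\alpha=\beta=1$, is therefore false. The version with the best valid exponents follows from a Pythagorean identity for the filter and a scalar recursion for the disagreement. It preserves two conclusions of \cite{YJ}: the guarantee depends on the motion only through $u_{\max}$, and the error of a static swarm vanishes when $\lambda<1$. Particular graphs may admit better exponents.

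\begin{thebibliography}{99}
\footnotesize
\bibitem{YJ} R. Yan and A. Julius, ``Distributed monitoring of robot swarms with swarm signal temporal logic,'' arXiv:2004.12473, 2020.
\bibitem{BX} N. Baharisangari and Z. Xu, ``Distributed differentially private control synthesis for multi-agent systems with metric temporal logic specifications,'' arXiv:2210.01759, 2022.
\bibitem{YJ2} R. Yan and A. Julius, ``Distributed consensus-based online monitoring of robot swarms with temporal logic specifications,'' \emph{IEEE Robotics and Automation Letters}, 2022.
\bibitem{Kal} R. E. Kalman, ``A new approach to linear filtering and prediction problems,'' \emph{Journal of Basic Engineering}, vol.~82, no.~1, pp.~35--45, 1960.
\bibitem{RGA} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Transactions on Information Theory}, vol.~52, no.~6, pp.~2508--2530, 2006.
\bibitem{Kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, and S. Mart\'inez, ``Tutorial on dynamic average consensus,'' \emph{IEEE Control Systems Magazine}, vol.~39, no.~3, pp.~40--72, 2019.
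\bibitem{PN} S. Pu and A. Nedi\'c, ``Distributed stochastic gradient tracking methods,'' arXiv:1805.11454, 2018.
\bibitem{CDSZ} S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang, ``A phase transition for repeated averages,'' arXiv:1911.02756, 2019.
\bibitem{FZ} F. Fagnani and S. Zampieri, ``Randomized consensus algorithms over large scale networks,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~26, no.~4, pp.~634--649, 2008.
\bibitem{BMP} A. Baldassarri, U. Marini Bettolo Marconi, and A. Puglisi, ``Influence of correlations on the velocity statistics of scalar granular gases,'' \emph{Europhysics Letters}, vol.~58, 2002.
\end{thebibliography}

\end{document}
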